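# Only Clocklike Clades Obstruct Building Large Trees with Bounded Edge Lengths under an Unknown Reversible Model

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Distance methods in phylogenetics turn sequence dissimilarities into path lengths by a formula taken from a substitution model. We show that a large tree can supply this formula itself. Suppose that the edge lengths lie in a fixed interval bounded away from zero, and that the sites evolve independently under stationary reversible Markov processes. The processes are unknown and may have arbitrary hidden state spaces. We assume only that the expected dissimilarity grows by a fixed amount on the scale of one edge. We give one polynomial time algorithm, using only Hamming distances, that recovers with high probability every sufficiently large binary tree with no nearly clocklike clade above a fixed size. It is even enough that the two edges of one particular cherry differ in length by a fixed amount. The sequence length required is polynomial in the number of leaves. For almost all tree shapes under the uniform distribution it is polylogarithmic, however the edge lengths are chosen in the interval. Conversely, there are arbitrarily large trees, made of four clocklike clades, that no method can identify within this class of models.

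## 1. INTRODUCTION

Erdős, Steel, Székely, and Warnow [7] proved that sequences of polylogarithmic length determine almost every evolutionary tree with bounded mutation probabilities. Their method corrects Hamming distances by a formula specific to the 2-state symmetric model, resolves the quartets of small diameter, and assembles the tree by dyadic closure. The result extends to the general Markov model on the observed alphabet [8], and logarithmic length suffices for short, discretized edges [5]. As the closing paragraph of [7] cautions, however, real sequences need not follow these models. Sites differ in their rates and in their preferred letters, and may switch between hidden regimes. The correction formula is then an unknown function.

This is a serious difficulty. An unknown distribution of rates across sites can make different trees produce identical data [15]. Pairwise comparisons can fail even when only the shape parameter of a gamma distribution is unknown [14]. Identifiability has been proved for several families with finitely many parameters, often for generic parameter values [1, 2, 13, 16]. The closest result to ours is that of Mossel and Roch [12], from whom we take the idea that the size of the tree can compensate for ignorance of the model. They treat a symmetric substitution process with an unknown, nonparametric rate distribution. By sorting the sites according to rate, they recover all large trees with bounded edge lengths from polynomially many sites.

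Here the whole process is unknown. It need only be stationary and reversible, the same on every edge, and informative on the scale of one edge. Arbitrary rate distributions, infinite mixtures of reversible rate matrices, and reversible covarion models with any number of hidden states are included. For independent sites, edge lengths in a fixed interval, and sufficiently many leaves, we prove the following.

- Every tree has a cherry, determined by its shape and its internal edge lengths, such that our algorithm recovers the tree whenever the two edges of that cherry differ by a fixed amount. It also recovers every tree that has no nearly clocklike clade above a fixed size.
- For almost all shapes, under both the uniform and the Yule–Harding distribution, it succeeds for *every* choice of edge lengths in the interval.
- In these cases the sequence length exceeds the bound for dyadic closure with a *known* correction by a factor of order at most the square of the depth. It is always polynomial, and it is polylogarithmic for uniform random shapes.
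- Some restriction on clocklike clades is necessary, whatever the method and the sequence length.

The algorithm receives no information about the model. To our knowledge, no reconstruction guarantee was previously available for this class of models. The role of the clock is perhaps unexpected, since a tree that is clocklike as a whole needs no correction at all. For the same reason, a clocklike clade reveals nothing about the correction.

The proof uses two nearby leaves at unequal heights as a ruler. Seen from other leaves at many distances, the ruler must always have the same length. We show that this forces any two corrections that fit the data to agree up to an affine map. The key step, Theorem 2, is a nonlinear relative of Müntz's theorem for completely monotone functions [9]. Recovery from the order of distances has been studied for trees [10] and for dense Euclidean samples [11]. In our setting the distances may lie on a lattice, and analyticity must fill the gaps.

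Section 2 contains definitions, and Section 3 gives the negative result. Section 4 proves that the correction is rigid. Section 5 describes the method. Section 6 analyzes it and identifies trees to which it applies.

## 2. DEFINITIONS

**Notation.** Throughout, $B\ge 6$ is an integer and $\log$ is the natural logarithm. The letter $C$ denotes positive constants whose values may change from line to line.

**(I) Trees.** A *$B$-tree* is an unrooted binary tree $T$ with $n$ labeled leaves and edge lengths in $[1,B]$. The lower bound 1 merely fixes the unit of time. We write $D$ for the path metric. A *clade* is one of the two components left by deleting an edge, rooted at the endpoint of that edge. It is *$\gamma$-clocklike* if the distances from its root to its leaves all differ by less than $\gamma$. A *cherry* is a clade with two leaves.

For each internal vertex and each of its three branches, take the distance from the vertex to the nearest leaf in the branch. Let $\Delta(T)$ be the largest of these distances, and put
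$$R=2\Delta(T)+B.$$
With depth defined as in [7], we have $R\le(2\,\mathrm{depth}(T)+3)B=O(\log n)$.

**(II) Quartets.** The Four-Point Method selects the split $ij|kl$ minimizing $d_{ij}+d_{kl}$. An increasing affine change of $d$ does not affect it. We use two results from [7].

**(F1)** If $|d-D|<1/2$ on the six pairs of a quartet of a $B$-tree, the Four-Point Method returns its true split [7, Lemma 5].

**(F2)** The splits of the quartets of $D$-diameter at most $R$ are displayed by no binary tree other than $T$. The polynomial time dyadic closure algorithm DCTC returns $T$ from any set of true splits containing them. Indeed, these quartets include the representative quartets of the weighted tree, so [7, Lemma 1 and Claim 4] applies.

**(III) Models.** Each of $k$ independent sites carries a stationary reversible Markov process on an arbitrary state space, with a strongly continuous $L^2$ semigroup $P_t$. Different sites may carry different processes. The process runs along each edge for a time equal to its length. At a leaf we observe a function of the state, with values in a finite alphabet. The *dissimilarity* $\delta_{ij}$ is the fraction of sites at which leaves $i$ and $j$ show different letters.

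At one site, two leaves at distance $t$ disagree with probability $\sum_a\langle 1_a,(I-P_t)1_a\rangle$, where $1_a$ is the indicator of observing $a$. By the spectral theorem, $\mathbb E\,\delta_{ij}=H(D_{ij})$, where
$$H(t)=\int_{[0,\infty)}(1-e^{-\lambda t})\,m(d\lambda)$$
for a probability measure $m$. We call such an $H$, and the model, *$B$-regular* if $H(2)-H(1)\ge 1/B$.

**(IV) Curves.** If $G'(t)=\int e^{-\lambda t}\nu(d\lambda)$ for a nonzero positive measure $\nu$, put $\lambda_G=-G''/G'$. Then $\lambda_G(t)$ and $-\lambda_G'(t)$ are the mean and variance of the probability measure proportional to $e^{-\lambda t}\nu(d\lambda)$. In particular, $\lambda_G$ is nonincreasing. We call $G$ a *$B$-curve* if it is defined on $[1,\infty)$, the measure $\nu$ is supported on $[0,\infty)$, and $\lambda_G(1)\le B$.

A $B$-regular $H$ has $H'(t)\le 1/t$ and $H'(1)\ge 1/B$. Integrating $\lambda_H$ over $[\frac14,\frac12]$ and $[\frac12,1]$ gives
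$$\lambda_H(\tfrac12)\le4\log 4B,\qquad \lambda_H(1)\le 2\log 2B\le B-1 .$$
So $H$ is a $B$-curve, and $H'(t)\ge e^{-Bt}$ for $t\ge1$.

Two calculations will be used repeatedly. If $H=G\circ\psi$, then $q=1/\psi'$ satisfies
$$q'=\lambda_H\,q-\lambda_G\circ\psi. \tag{1}$$
If $\lambda_G$ varies by at most $1/s$ on $[t-s,t+s]$, then $E(z)=G'(t+z)e^{\lambda_G(t)z}/G'(t)$ satisfies
$$|E(z)|\le E(\operatorname{Re}z),\qquad 1\le E(\operatorname{Re}z)\le e\qquad(|z|\le s). \tag{2}$$
Since $E(0)=1$, Cauchy's estimates then give $|\lambda_G^{(j)}(t)|\le C_js^{-j-1}$ for $j\ge1$.

**(V) Gauges.** Let $K\ge 2B$. A $B$-tree is *$K$-gauged up to $r$* if there are leaves $x,y$ with $D_{xy}\le K$, and a number $\ell\ge1/K$, with the following property. Every subinterval of $[0,r]$ of length $K$ contains $D_{yz}$ for some leaf $z\ne x,y$ such that
$$D_{xz}-D_{yz}=\ell .$$
Such a leaf $z$ is a *viewpoint*. The tree is *$K$-gauged* if this holds with $r=R$, which is automatic when $R<K$.

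To verify the property, it suffices to list viewpoints whose distances from $y$ start at most at $K$, increase by at most $K$ at each step, and reach at least $r-K$. Decreases of any size are harmless.

## 3. AN OBSTRUCTION

We first show that size alone does not make a tree identifiable. The construction enlarges a four-leaf ambiguity of the kind found in [14]. Gaussian hidden states extend the ambiguity from pairs of sequences to the entire alignment.

**Theorem 1.** *For infinitely many $n$ there are two $20$-trees on $n$ leaves with different topologies, each equipped with a $20$-regular model of i.i.d. binary sites, that give the same distribution on alignments of every length.*

*Proof.* Let $h$ be a large integer. Take the quartet $12|34$, with internal edge of length 6 and pendant edges of length 8. Replace leaf $i$ by a complete binary clade of height $ih-8$ with unit edges, and call the result $T$. The distances between leaves in different clades are
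$$D_{12}=3h,\quad D_{34}=7h,\quad D_{13}=4h+6,\quad D_{24}=6h+6,\quad D_{14}=D_{23}=5h+6.$$
Put $\alpha=h^2/4+5h+3$ and
$$\psi(t)=-\alpha\log(1-t/\alpha)=t+2t^2/h^2+O(1/h)\qquad(0\le t\le 8h).$$

We check that $\tilde D=\psi(D)$ is the metric of a different 20-tree. The choice of $\alpha$ gives $(\alpha-D_{12})(\alpha-D_{34})=(\alpha-D_{13})(\alpha-D_{24})$. Hence
$$\tilde D_{12}+\tilde D_{34}=\tilde D_{13}+\tilde D_{24}=\tilde D_{14}+\tilde D_{23}+4+o(1).$$
These six distances belong to the quartet $14|23$. Up to $o(1)$, its internal edge has length 2 and its pendant edges have lengths $h-2$, $2h+18$, $3h+38$, $4h+58$.

Within clade $i$, the metric $\tilde D$ is realized by the same complete binary tree, with edge lengths in $[1,1+o(1)]$ and height $ih-8+4i^2+o(1)$. The four clades therefore attach by edges of lengths $2,10,10,2$, up to $o(1)$. This gives the tree $\tilde T$.

On $T$, run a stationary Ornstein–Uhlenbeck process with covariance $e^{-t}$ and observe its sign. On $\tilde T$, run independent stationary Ornstein–Uhlenbeck processes $\xi_j$, $j\ge0$, with covariances $e^{-jt/\alpha}$. Observe the sign of $\sum_j(e^{-\alpha}\alpha^j/j!)^{1/2}\xi_j$. This sum has covariance $\exp(-\alpha(1-e^{-t/\alpha}))$, which equals $e^{-D}$ at $t=\psi(D)$. The two centered Gaussian vectors at the leaves thus have the same law.

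Both models are reversible. In both, $H(2)-H(1)$ tends to $(\arccos e^{-2}-\arccos e^{-1})/\pi>1/20$. ∎

## 4. RIGIDITY OF THE CORRECTION

Suppose that the data come from $H$ and are corrected by $G^{-1}$. A true distance $t$ then appears as $\psi(t)$, where $H=G\circ\psi$. A gauge constrains the slope of $\psi$ at a set of points with bounded gaps. We show that this forces $\psi$ to be affine, first exactly on a half-line, and then approximately on a bounded interval.

### 4.1. Rigidity on a Half-Line

**Lemma 1.** *Let $F$ be analytic, with $|F|\le M$, on the disc $|z-t|\le s$, where $t$ is real and $s\ge4Km$. If $X\subset[t,t+2Km]$ meets every subinterval of length $K$, then*
$$|F(t)|\le4^m\sup_X|F|+M(4Km/s)^m .$$

*Proof.* Interpolate at points $x_i\in X\cap[t+(2i-1)K,\,t+2iK]$, $1\le i\le m$. Since $|x_i-x_j|\ge K|i-j|$, the $i$th Lagrange polynomial has modulus at most $2^{m-1}\binom mi$ at $t$. Hermite's contour formula bounds the remainder by $M(2Km)^m/(s/2)^m$. ∎

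**Theorem 2.** *Let $H'$ and $G'$ be Laplace transforms of nonzero finite positive measures on $\mathbb R$ whose supports are bounded below. Suppose that $H=G\circ\psi$, where $\psi:[0,\infty)\to[0,\infty)$ has derivative bounded above and away from zero. Let $S$ be a finite set. If $X=\{t:\psi'(t)\in S\}$ meets every subinterval of $[0,\infty)$ of length $K\ge1$, then $\psi$ is affine.*

*Proof.* Constants in this proof may depend on all the given data. The functions $\lambda_H$ and $\lambda_G$ decrease to the minima $\lambda_0$ and $\mu_0$ of the two supports. Also $\lambda_G'$ is bounded on $[1,\infty)$, because the second moment about $\mu_0$ of the tilted measure is nonincreasing in $t$.

By (1), every locally uniform limit of translates $q(t_j+\cdot)$, with $t_j\to\infty$, is a bounded solution on $\mathbb R$ of $q'=\lambda_0q-\mu_0$. Such a solution is constant. By the Arzelà–Ascoli theorem and (1), it follows that $q'\to0$, and so $\psi''\to0$.

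Consequently $\psi'$ takes a single value $c$ on a tail of $X$, and $\psi'\to c$. Replace $X$ by this tail, $\psi$ by $\psi/c$, and $G$ by $G(c\,\cdot)$. Then $\lambda_0=\mu_0$ by (1). The function $u(t)=\psi(t)-t$ satisfies $u'\to0$, and $u'=0$ on $X$.

For a real number $\sigma$, define
$$g(z)=G'(z+\sigma),\qquad \Phi(z)=H(z)-G(z+\sigma),\qquad W=\Phi'g-\Phi g',\qquad v=u-\sigma .$$
The first three functions are analytic in a right half-plane. On the real axis,
$$\frac{\Phi(t)}{g(t)}=\int_0^{v(t)}\frac{g(t+x)}{g(t)}\,dx .$$
Differentiate, using the bound on $\lambda_G'$. Whenever $|v(t)|\le1$ and $t+\sigma\ge2$, we obtain
$$\frac{W(t)}{g(t)^2}=u'(t)\,\frac{g(t+v(t))}{g(t)}+O(v(t)^2), \tag{3}$$
uniformly in $\sigma$. Thus $W$ is quadratically small on $X$. We exploit this twice.

**Claim 1.** *The derivative $u'$ decays exponentially.*

*Proof of Claim 1.* Choose $t_0\ge2$ beyond the first point of $X$ such that $|u'|$, $\lambda_H-\lambda_0$, and $\lambda_G-\lambda_0$ are all at most $1/(4000K(|\lambda_0|+1))$ on $[t_0,\infty)$. Choose $t_1\ge2t_0$ such that $\psi(t)\ge t/2$ for $t\ge t_1$.

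Let $m\ge1$, $s=4000Km$, and $t\ge t_1+2s$. Take $\sigma=u(t)$ and set
$$F(z)=W(z)\,e^{2\lambda_0(z-t)}/g(t)^2 .$$
By (3), $F(t)=u'(t)$.

For $|z-t|\le s$, write $x=\operatorname{Re}z$ and $P=g(t)e^{-\lambda_0(x-t)}$. The points $x$, $x+\sigma$, and $\psi(x)$ are all at least $t_0$. Hence $|g(z)|$, $|g'(z)|$, and $|\Phi'(z)|$ are at most $Ce^mP$. Moreover $|v(x)|\le m/(|\lambda_0|+1)$, so $|\Phi(x)|\le me^mg(x)$. Integrating $\Phi'$ vertically gives $|\Phi(z)|\le Cme^{2m}P$. Therefore $|F|\le Cme^{3m}$ on the disc.

Put $U(t)=\sup_{[t,\infty)}|u'|$, and suppose that $2KmU(t)\le1$. On $X\cap[t,t+2Km]$, equation (3) gives $|F|\le Cm^2U(t)^2$, because $g(x)e^{\lambda_0x}$ is nonincreasing. Apply Lemma 1 at $t$ and at every larger point. We obtain a constant $C_0$ such that
$$U(t)\le C_0\left(5^mU(t)^2+10^{-m}\right) \tag{4}$$
whenever $t\ge t_1+8000Km$ and $2KmU(t)\le 1$.

Fix a large $m_0$. Then choose $t_2\ge t_1$ so that
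$$U(t_2+8000Km)\le2C_010^{-m}$$
holds for $m=m_0$. Suppose that it holds for some $m\ge m_0$. At $t=t_2+8000K(m+1)$ we then have $2K(m+1)U(t)\le1$ and $C_05^{m+1}U(t)\le\frac12$. So (4) gives the same bound for $m+1$. The claim follows by induction. □

Now take $\sigma=\lim u(t)$, and let $\alpha>0$ be the supremum of the numbers $a$ for which $u'(t)=O(e^{-at})$. For $0<a<\alpha$ we have $v=O(e^{-at})$. Hence $\Phi$ and $\Phi'$ are $O(e^{-(\lambda_0+a)t})$ on the real axis.

On a fixed half-plane $\operatorname{Re}z\ge t_3$, the function $\Phi'(z)e^{\lambda_0z}$ is bounded, say by $M$. Apply the Phragmén–Lindelöf principle to its product with $e^{a(z-t_3)}$, first in the two quadrants and then in the half-plane. This yields
$$|\Phi'(z)e^{\lambda_0z}|\le Me^{-a(\operatorname{Re}z-t_3)}. \tag{5}$$

**Claim 2.** $\alpha=\infty$.

*Proof of Claim 2.* We transfer decay from $X$ to the whole axis, in the spirit of the classical sampling theorems in [4, Chapter 10]. Suppose that $\alpha<\infty$. Take $a\in(\alpha/2,\alpha)$ and $F(z)=W(z)e^{(2\lambda_0+a)z}$. By (5) and vertical integration, $F(z)=O(1+|\operatorname{Im}z|)$ on the half-plane. By (3), $F(t)=O(e^{-at})$ on $X$.

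Put $\beta=\min\{1/(24K),\alpha/8\}$. Lemma 1, with $s=t/2$ and $m=\lfloor\beta t\rfloor$, gives
$$F(t)=O(4^me^{-at}+t\,3^{-m})=O(e^{-\beta t}).$$
Since $g(t)=e^{-(\lambda_0+o(1))t}$, equation (3) now gives
$$u'(t)=O\left(e^{-(a+\beta/2)t}+e^{-2at}\right).$$
For $a$ close to $\alpha$, this contradicts the definition of $\alpha$. □

Letting $a\to\infty$ in (5) shows that $\Phi$ is constant. It decays faster than every exponential, so it is zero. Thus $\psi(t)=t+\sigma$ for large $t$, and real analyticity extends this to all $t>0$. ∎

### 4.2. Rigidity on a Bounded Interval

We need a bound on the total departure from linearity that does not grow with the length of the interval.

**Lemma 2.** *For every $B$, $K\ge1$, and $\omega>0$ there is $\theta>0$ with the following property. Let $H,G$ be $B$-curves, and let $I\subset[1,\infty)$ be a compact interval of length $|I|\ge1/\theta$. Suppose that $H=G\circ\psi$ on $I$, where $\psi\ge1$ and $1/K\le\psi'\le K$. Let $S$ be a set whose points are at least $1/K$ apart. Suppose that every subinterval of $I$ of length $K$ contains a point at which $\psi'$ is within $\theta/|I|$ of $S$. Then, for some $c$,*
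$$\sup_I|\psi'-c|\le\omega\qquad\text{and}\qquad\int_I|\psi'-c|\le\omega .$$

*Proof.* Call the points in the hypothesis *sample points*.

**Claim 3.** *Given $\omega'>0$, if $\theta$ is small enough, then $|\psi'(t)-\psi'(t')|\le\omega'$ for all $t,t'\in I$ with $|t-t'|\le K$.*

*Proof of Claim 3.* Take a sequence of counterexamples with $\theta\to0$. After passing to a subsequence and possibly exchanging $t$ and $t'$, there is a fixed sign $\pm$ such that $t'\in t\pm[0,K]$ and $t\pm[0,b]\subset I$, with $b\to\infty$. Set
$$h(x)=\frac{H'(t\pm x)}{H'(t)},\qquad g(y)=\frac{G'(\psi(t)\pm y)}{G'(\psi(t))},\qquad \chi(x)=\pm\big(\psi(t\pm x)-\psi(t)\big).$$

Both $h$ and $g$ have the form $\int e^{\mp\lambda x}\nu(d\lambda)$, where $\nu$ is a probability measure on $[0,\infty)$ with mean at most $B$. Along a subsequence, these measures converge weakly. For the upper sign, the transforms then converge locally uniformly. For the lower sign, the transforms are at most $e^{Bx}$ on intervals whose lengths tend to infinity. This gives uniform integrability, hence the same convergence, and shows that the limiting measures are supported in $[0,B]$. In both cases the limits are transforms of the kind allowed in Theorem 2.

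We may also assume that $\chi$, the numbers $\psi'(t)$, and the finite sets $S\cap[0,K+1]$ converge. Since $\chi'=\psi'(t)\,h/(g\circ\chi)$, the derivatives $\chi'$ converge locally uniformly. The limit of $\chi$ satisfies the hypotheses of Theorem 2, but its derivative is not constant on $[0,K]$. This is a contradiction. □

Take $\theta\le\omega'<1/(4K)$. By Claim 3, all sample points correspond to the same element $c\in S$, and
$$\sup_I|\psi'-c|\le2\omega'. \tag{6}$$

It remains to bound the integral. The function $\Lambda=\lambda_H+\lambda_G\circ\psi$ is nonincreasing, with values in $[0,2B]$. Let $\rho(t)$ be the largest $\rho\ge0$ such that
$$[t-\rho,t+\rho]\subset I,\qquad \rho\,\big(\Lambda(t-\rho)-\Lambda(t+\rho)\big)\le1.$$
The integral of $\Lambda(t-s)-\Lambda(t+s)$, over the points where it is defined, is at most $4Bs$. By Markov's inequality,
$$|\{t\in I:\rho(t)<s\}|\le2s+4Bs^2. \tag{7}$$

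Fix $t$ with $\rho=\rho(t)\ge64K$. From now on, constants depend only on $B$ and $K$. By (2), both $\lambda_H^{(j)}$ and $\lambda_G^{(j)}\circ\psi$ are $O(\rho^{-j-1})$ on $[t,t+\rho/2]$, for $j=1,2,3$. We show by induction that
$$q^{(j)}=O(\rho^{-j})\quad\text{on }[t,\,t+(4-j)\rho/8],\qquad j=0,1,2,3.$$

The case $j=0$ is assumed. For the induction step, differentiate (1) $j$ times. With $f=q^{(j-1)}$, the earlier bounds give $f''=\lambda_Hf'+\zeta$, where $\zeta=O(\rho^{-j-1})$. Let $V=\rho/8$, and take suprema over $[x,x+V]$. If $|f'(x)|-V\sup|\zeta|$ is positive, then variation of constants and $\lambda_H\ge0$ show that $f'$ keeps its sign on this interval and is at least that large in modulus. Hence
$$|f'(x)|\le2\sup|f|/V+V\sup|\zeta|=O(\rho^{-j}),$$
which completes the induction.

Thus $\psi'=1/q$ has third derivative $O(\rho^{-3})$ on $[t,t+8K]$. Cubic interpolation at four sample points in this interval, spaced at least $K$ apart, gives
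$$|\psi'(t)-c|\le C\left(\theta/|I|+\rho(t)^{-3}\right).$$
Fix $s\ge64K$. Use this bound where $\rho\ge s$, and use (6) elsewhere. Summing (7) over dyadic ranges of $\rho$, we get
$$\int_I|\psi'-c|\le C\left(\theta+1/s+\omega's^2\right).$$
Choose $s$, then $\omega'$, and finally $\theta$. ∎

### 4.3. Two Trees That Fit the Same Data

We begin with a simple source of gauges.

**Lemma 3.** *Let $A$ be a positive integer, and let $v_0,\dots,v_m$ be a path of internal vertices in a $B$-tree. Suppose that each $v_j$ is within distance $A$ of a leaf $y_j$ in a branch at $v_j$ that avoids the rest of the path. Then the tree is $K$-gauged up to $m$, where $K$ depends only on $A$ and $B$.*

*Proof.* We may assume that $m>A$. Take $x=y_0$, $y=y_A$, and the viewpoints $y_j$ with $j>A$. Then
$$\ell=D(y_0,v_0)+D(v_0,v_A)-D(y_A,v_A)\ge1,$$
and $D_{xy}\le A(B+2)$. The distances $D(y,y_j)$ start at most at $2A+B$, increase by at most $A+B$ at each step, and reach at least $m-A$. ∎

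**Theorem 3.** *For every $B$ and $K$ there is $C_*$ such that the following holds. Let $T$ and $\tilde T$ be $B$-trees on the same $n\ge C_*$ leaves, with metrics $D$ and $\tilde D$, and suppose that $T$ is $K$-gauged. Let $H,G$ be $B$-curves. With $R$ computed from $T$, let*
$$L\ge C_*R,\qquad \eta_0\le\frac1{C_*R},\qquad\varepsilon\le\frac{H'(R)}{C_*R}.$$
*Suppose that for all pairs $i\neq j$ and all $t\in[1,L]$,*
$$G(t)>H(D_{ij})+\varepsilon\ \Rightarrow\ \tilde D_{ij}\le t+\eta_0,\qquad G(t)<H(D_{ij})-\varepsilon\ \Rightarrow\ \tilde D_{ij}\ge t-\eta_0. \tag{8}$$
*Then $\tilde T$ and $T$ have the same topology.*

*Proof.* We first treat the case where $T$ is $K$-gauged up to some $r\ge\max\{R+1,M\}$, and the numerical hypotheses hold with $r$ in place of $R$. Here $M=M(B,K)$ is a sufficiently large constant.

Let $\eta=\theta'/r$, where $\theta'=\theta'(B,K)$ is sufficiently small. For large $C_*$ we have $\eta_0\le\eta$ and $\varepsilon<\eta H'(r+1)$. All other constants below depend only on $B$ and $K$, and not on $\theta'$ or $C_*$.

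For $s\ge1$, let $\psi(s)$ be the point of $[1,L]$ at which $G$ is nearest to $H(s)$. This function is continuous and nondecreasing. Applying (8) at the values of $\psi$ shown below gives, for every pair of leaves,
$$\begin{aligned}\tilde D&\ge\psi(\min\{D,r\}-\eta)-\eta,\\ \min\{\tilde D,L\}&\le\psi(D+\eta)+\eta\qquad\text{if }D\le r.\end{aligned} \tag{9}$$
The first inequality is trivial when the value of $\psi$ is 1, and the second when it is $L$.

On the interval $J$ where $1<\psi<L$, we have $H=G\circ\psi$, and (1) gives $-B\le q'\le Bq$. Hence, for $s\le t$ in $J$,
$$\psi'(s)\le e^{B(t-s)}\psi'(t),\qquad\left|\log\frac{q(t)+1}{q(s)+1}\right|\le B(t-s). \tag{10}$$
So an upper bound for $\psi'$ propagates a bounded distance to the left, and a lower bound propagates a bounded distance in both directions.

*Step 1: bounded distances.* A $B$-tree with more than $N\ge2$ leaves contains $N$ leaves at mutual distances at most $2NB$. To find them, take a minimal clade with at least $N$ leaves. On the other hand, among any $N$ leaves of a $B$-tree, some two are at distance at least $\log_2N$.

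Apply the first fact in $\tilde T$ and the second in $T$. By (9), $\psi(s)\le C(s)$ for each fixed $s$, provided that $M$ and $C_*$ are large enough in terms of $s$. Exchanging the two trees gives $\psi(2NB+1)\ge\log_2N-1$ for each fixed $N$. In particular, $\psi(s_1)\ge\psi(3B)+1$ for some constant $s_1$.

Let $a=\min_{i\ne j}D_{ij}\in[2,2B]$. By (9), $\psi(a+\eta)\ge2-\eta$. The mean value theorem and (10) now show that $\psi'$ lies between positive constants on $J\cap[1,s]$, for each fixed $s$. It follows that $a-\eta\in J$ when $\theta'$ is small. For the leaves $x,y$ of the gauge, (9) also gives $\tilde D_{xy}\le C$.

*Step 2: uniform bounds on the slope.* Let $b_0$ be the largest point of $[a,r]$ with $\psi(b_0)\le L-1$. By Step 1, we may assume that $b_0$ exceeds any given constant. List the viewpoints $z_i$ for which $t_i=D_{yz_i}\le b_0-K-1$, in increasing order of $t_i$. Put
$$\tilde\ell_i=\tilde D_{xz_i}-\tilde D_{yz_i}.$$
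Then $|\tilde\ell_i|\le\tilde D_{xy}\le C$. The number $\tilde\ell_i$ is determined by the vertex at which $z_i$ joins the $xy$ path in $\tilde T$. Hence *any two of these numbers are equal or differ by at least 2*. By (9),
$$\psi(t_i+\ell-\eta)-\psi(t_i+\eta)-2\eta\ \le\ \tilde\ell_i\ \le\ \psi(t_i+\ell+\eta)-\psi(t_i-\eta)+2\eta, \tag{11}$$
where $1/K\le\ell\le K$.

The left inequality gives a point of $[t_i,t_i+K]$ at which $\psi'\le C$. By (10), $\psi'\le C_1$ on $[a-\eta,b_0-3K]$, for a constant $C_1\ge1$.

The same inequality gives $\tilde\ell_i\ge-2\eta$. So the $\tilde\ell_i$ take at most one value below 1. Consider the first index $i$ at which such a value occurs. If $i=1$, then $\psi'$ is bounded below on $[t_i,t_i+K]$ by Step 1. Otherwise $\tilde\ell_{i-1}\ge1$, and the same conclusion follows from the right inequality of (11) for $i-1$, together with (10). In both cases, the left inequality bounds $\tilde\ell_i$ below by a positive constant.

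All the $\tilde\ell_i$ are therefore bounded below by a positive constant. Every point of $[a-\eta,b_0]$ is within $3K$ of some $t_i$. Using (11) and (10) once more, and enlarging $C_1$, we get $\psi'\ge1/C_1$ on $[a-\eta,b_0]$.

*Step 3: linearity.* Let $b\le b_0$ be maximal such that $\psi'\le2C_1$ on $I=[a,b]$. Then $b\ge b_0-3K$. If $t_i+K+1\le b$, then (11) and the mean value theorem give a point of $[t_i,t_i+\ell]$ at which
$$\psi'=\tilde\ell_i/\ell+O(\eta).$$
These points meet every subinterval of $I$ of length $3K$. Distinct values of $\tilde\ell_i/\ell$ are at least $2/K$ apart, and $\eta\le\theta'/|I|$.

We can thus apply Lemma 2, with $\max\{3K,2C_1\}$ in place of $K$ and with $\omega=1/(10C_1)$. Let $c$ be the resulting slope. Since $\psi'(b)\le\psi'(a)+2\omega<2C_1$, we have $b=b_0$. Since $\psi(b_0)\le\psi(a)+2C_1r<L-1$, we have $b_0=r$.

The integral bound of Lemma 2 and (9) now give a number $c_0$ such that $|\tilde D-cD-c_0|\le2\omega$ for all pairs with $D\le R$. As $c\ge1/C_1-\omega=9\omega$, the numbers $(\tilde D-c_0)/c$ are within $2/9$ of $D$ on these pairs. By (F1), $\tilde T$ displays the split in $T$ of every quartet of $D$-diameter at most $R$. By (F2), the two topologies agree.

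*The general case.* If $R\ge M(B,K+1)$, take $r=R+1$, since $T$ is $(K+1)$-gauged up to $R+1$. Otherwise $\Delta(T)$ is bounded. Apply Lemma 3 to the internal vertices of a longest path, which has at least $\log_2n$ edges. It shows that $T$ is $K'$-gauged up to $\log_2n-2$, for some $K'=K'(B,K)$. We can then take $r=\max\{R+1,M(B,K')\}$.

In both cases $r-R$ is bounded, and $H'(r)\ge e^{-B(r-R)}H'(R)$. So the hypotheses pass from $R$ to $r$ on enlarging $C_*$. ∎

## 5. THE SELF-CALIBRATING METHOD

By Theorem 3, it is enough to find any curve and tree that fit the data. We do so by searching a short list of curves. The input consists of the matrix $\delta$ and a rational error bound $\varepsilon\in(0,1)$.

Put $L=\lceil(\log n)^{3/2}\rceil$. Let $\mathcal G$ be the set of functions $G$ such that $G(L)\in\varepsilon\mathbb Z\cap[0,1]$ and
$$G'(t)=\sum_jw_je^{-\lambda_j(t-1)},$$
where the sum has between 1 and $L^{3/5}$ terms, each $\lambda_j$ lies in $L^{-4}\mathbb Z\cap[0,L^4]$, and each $w_j$ is an integer power of $1+L^{-3}$ in $[e^{-L^2},1]$. Then
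$$|\mathcal G|\le\varepsilon^{-1}\exp\big(O(L^{3/5}\log L)\big)=n^{o(1)}/\varepsilon .$$

**Lemma 4.** *If $H$ is $B$-regular and $n$ is large in terms of $B$, then $\mathcal G$ contains a $B$-curve $G$ with*
$$|G(t)-H(t)|\le\varepsilon+O(L^{-2})\,H'(t)\qquad(1\le t\le L).$$

*Proof.* Divide $[1,L]$ into $\lceil\sqrt L\rceil$ equal intervals. Bisect an interval, with center $t$ and length $s$, as long as
$$t-s<\tfrac12\qquad\text{or}\qquad s\,\big(\lambda_H(t-s)-\lambda_H(t+s)\big)>1 .$$
At most $1+2s\lambda_H(\frac12)$ intervals of length $s$ are bisected, and none are once $s$ falls below a constant. The process therefore ends with $O(\sqrt L)$ intervals.

We use the Richter–Tchakaloff theorem [3]: the integrals of $p$ integrable functions against a positive measure are reproduced by a positive measure with at most $p$ atoms. Let $m=\lceil4\log_2L\rceil$. The theorem gives a positive exponential sum $G_0'$, with nonnegative rates and $O(\sqrt L\log L)$ terms, that matches the following data of $H'$:

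- its value and derivative at 1;
- for each final interval, its first $m$ Taylor coefficients at $t$ and its values at $t\pm s$.

For a final interval, form the function $E$ of (2) from $H$. Form $E_0$ in the same way, with $G_0'$ in the numerator. On the real axis $E_0$ is convex, and it equals $E$ at $\pm s$. Hence $|E|,|E_0|\le e$ on $|z|\le s$. The Schwarz lemma gives $|E-E_0|\le2e\,2^{-m}$ on $|z|\le s/2$. Since $E\ge1$ on the real axis, $G_0'=(1+O(L^{-3}))H'$ on $[1,L]$.

Write $G_0'(t)=\sum w_je^{-\lambda_j(t-1)}$. Then $\sum w_j\le1$ and $\sum w_j\lambda_j\le(B-1)\sum w_j$. Delete the terms with $\lambda_j>L^4$. Their share of the sum is at most $B/L^4$ at $t=1$, and it decreases with $t$. Delete also the terms with $w_j<2e^{-L^2}$, which are negligible because $H'\ge e^{-BL}$ on $[1,L]$. Round the remaining rates and weights down to permitted values.

The result $G'$ equals $(1+O(L^{-3}))H'$ on $[1,L]$ and has $\lambda_G(1)\le B$. Choose $G(L)$ within $\varepsilon$ of $H(L)$. The lemma follows on integrating over $[t,L]$, where $H'\le H'(t)$. ∎

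**Self-Calibrating Method.** For $b=6,7,\dots,L$ in turn, and for each $b$-curve $G\in\mathcal G$, do the following.

*Step 1.* On the grid $\Gamma=L^{-1}\mathbb Z\cap[1,L]$, compute rational values $\hat G$ within $\varepsilon$ of $G$. Let $d_{ij}$ be the least $t\in\Gamma$ with $\hat G(t)\ge\delta_{ij}$, or $L$ if there is none.

*Step 2.* For each $w\in\{\delta_{ij}\}$, apply the Four-Point Method, with distances $d$, to the quartets whose six dissimilarities are at most $w$. Run DCTC on the resulting splits.

*Step 3.* For each tree obtained, decide by linear programming whether it has edge lengths in $[1,b]$ whose metric $\tilde D$ satisfies, for all $i\ne j$ and $t\in\Gamma$,
$$\hat G(t)>\delta_{ij}+3\varepsilon\ \Rightarrow\ \tilde D_{ij}\le t+\tfrac1L,\qquad \hat G(t)<\delta_{ij}-3\varepsilon\ \Rightarrow\ \tilde D_{ij}\ge t-\tfrac1L. \tag{12}$$
If it does, return the tree and stop.

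If no tree is accepted, return *Fail*. The running time is polynomial in the input length and $1/\varepsilon$.

## 6. PERFORMANCE OF THE METHOD

### 6.1. Analysis for Gauged Trees

**Theorem 4.** *For every $B$ and $K$ there is $C$ such that the following holds for every $K$-gauged $B$-tree $T$ with $n\ge C$ leaves and every $B$-regular $H$.*

*(i) If $|\delta_{ij}-H(D_{ij})|\le\varepsilon\le H'(R)/(CR)$ for all $i\ne j$, then the Self-Calibrating Method returns the topology of $T$.*

*(ii) Suppose that $k$ independent sites evolve on $T$ under a model with curve $H$, and that*
$$k\ge C\,\frac{R^2\log n}{H'(R)^2}. \tag{13}$$
*Then the method, run with $\varepsilon$ between $\sqrt{2\log n/k}$ and twice that value, returns the topology of $T$ with probability at least $1-n^{-2}$.*

*Proof.* For (i), suppose first that a tree is accepted at a stage $b\le B$. Round $t$ up or down to the grid in (12). This gives (8), with $5\varepsilon$ in place of $\varepsilon$ and with $\eta_0=2/L$. Since $R=O(\log n)=o(L)$, Theorem 3 shows that the accepted tree is correct.

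It remains to show that some tree is accepted by stage $B$. Take $G$ from Lemma 4. For large $n$,
$$H(t-1/L)-2\varepsilon\le\hat G(t)\le H(t+1/L)+2\varepsilon\qquad(t\in\Gamma).$$
So $T$, with its true edge lengths, satisfies (12).

For large $C$ we also have $3\varepsilon<H'(R+2)/8$. Whenever $D_{ij}\le R+1$, it follows that $\hat G(t)>\delta_{ij}$ for grid points $t\ge D_{ij}+\frac14$, and $\hat G(t)<\delta_{ij}$ for grid points $t\le D_{ij}-\frac14$. Hence $|d_{ij}-D_{ij}|<\frac12$ for these pairs.

Let $w=\max\{\delta_{ij}:D_{ij}\le R\}$. A pair with $\delta_{ij}\le w$ has $H(D_{ij})\le H(R)+2\varepsilon$, and therefore $D_{ij}\le R+1$. By (F1) and (F2), Step 2 produces $T$ at this value of $w$. This proves (i).

For (ii), Hoeffding's inequality gives $\mathbb P[\,|\delta_{ij}-H(D_{ij})|>\varepsilon\,]\le2n^{-4}$. Sum over the pairs and apply (i), enlarging $C$. ∎

Part (i) is deterministic. Independence of the sites is used only to obtain concentration of the dissimilarities.

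### 6.2. Which Trees Are Gauged

Every tree has a small clade from which other leaves are visible at all the relevant distances. To find it, we repeatedly walk away from the nearest leaf.

**Theorem 5.** *For every $B$, $N\ge2$, and $\gamma>0$ there is $K$ with the following property. Every $B$-tree with more than $N$ leaves has a clade with between $N$ and $2N-2$ leaves such that the tree is $K$-gauged unless this clade is $\gamma$-clocklike. The clade depends only on the topology and the internal edge lengths. For $N=2$ it is a cherry.*

*Proof.* Implied constants depend on $B$ and $N$. Let $T^\circ$, with metric $D^\circ$, be obtained by giving every pendant edge length 1. This changes all distances, and $R$, by $O(1)$. Break all ties by leaf labels.

Take a branch attaining $\Delta(T^\circ)$, and let $v$ be the root of its clade. For a vertex $s$ of this clade, let $\tau(s)$ be its $D^\circ$-distance to the nearest leaf below it. Then $R=2\tau(v)+O(1)$. If $v$ has fewer than $N$ leaves below it, then $R=O(1)$, the tree is gauged, and any clade of the required size will do.

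Otherwise, call a vertex *large* if it has at least $N$ leaves below it. Descend from $v$ according to the following rules.

- If both children of the current vertex $s$ are large, let $z(s)$ be a nearest leaf below $s$, and move to the child that is not above $z(s)$.
- If exactly one child is large, move to it, and let $z(s)$ be a leaf in the other child's clade.
- If neither child is large, stop.

Write the resulting path from the bottom up as $v_0,\dots,v_m=v$. The clade at $v_0$ has between $N$ and $2N-2$ leaves, so $\tau(v_0)=O(1)$. If $m=0$, then again $R=O(1)$. For $j\ge1$ put $z_j=z(v_j)$. Then
$$D^\circ(v_j,z_j)=\tau(v_j)+O(1),\qquad\tau(v_j)\le\tau(v_{j-1})+B .$$
Hence the numbers
$$t_j=D^\circ(v_0,z_j)=D^\circ(v_0,v_j)+\tau(v_j)+O(1)$$
start at $O(1)$ and increase by at most $O(1)$ at each step. Since $D^\circ(v_0,v)\ge\tau(v)-\tau(v_0)$, they reach $t_m\ge R-O(1)$.

Suppose that the clade at $v_0$ is not $\gamma$-clocklike in $T$. Let $x$ and $y$ be its farthest and nearest leaves from $v_0$. Every $z_j$ is a viewpoint, with $\ell=D(x,v_0)-D(y,v_0)\ge\gamma$. Also $D_{xy}=O(1)$ and $D_{yz_j}=t_j+O(1)$. This is the required gauge. ∎

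For random shapes, no condition on the edge lengths is needed beyond their range.

**Theorem 6.** *For every $B$ there is $K$ such that a random binary tree, under either the uniform or the Yule–Harding distribution, has the following property with probability $1-o(1)$: it is $K$-gauged for every assignment of edge lengths in $[1,B]$.*

*Proof.* We begin with the uniform distribution. By [7, Theorem 10(i)], the depth is $O(\log\log n)$ with probability $1-o(1)$, and hence so is $R$. By Lemma 3, it suffices to find a path of $p=\lfloor\frac12\log_2n\rfloor$ vertices, each adjacent to a leaf.

Root the tree at leaf $n$ and reveal its splits from the top. Given their leaf sets, the unexplored clades are independent and uniform. A clade with $m\ge3$ leaves splits off a single leaf with probability $m/(2m-3)>\frac12$.

Start a trial at a topmost unexplored vertex with at least $p+2$ leaves below it, and follow the larger child for as long as single leaves split off. A trial reveals at most $p$ splits, and it finds the required path with conditional probability at least $2^{-p}$. At least $(n-1)/(p+1)-1$ vertices have $p+2$ or more leaves below them. So $\Omega(n/p^2)$ trials are available, and they all fail with probability $o(1)$.

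We turn to the Yule–Harding distribution, using the rooted tree before its root is suppressed. A clade with $m$ leaves splits into independent Yule–Harding clades of sizes $i$ and $m-i$, with $i$ uniform on $\{1,\dots,m-1\}$. Call a clade *skew* if it is a rooted caterpillar with $B+2$ leaves. Whatever the edge lengths, it has a leaf at distance at most $B$ from its root and another at distance at least $B+1$.

Fix a large constant $s$. Working up from the leaves, call a vertex *good* if within $s$ edges below it there is either the root of a skew clade, or a pair of good vertices neither of which is above the other. Call it *bad* otherwise.

**Claim 4.** *For suitable $s$, the probability $b_m$ that the root of a Yule–Harding tree with $m$ leaves is bad tends to zero.*

*Proof of Claim 4.* Let $a_m$ be the probability that there is no skew clade, and put $f(z)=\sum a_mz^{m-1}$. The splitting rule gives $f'=f^2-\kappa z^B$ on $[0,1)$, for some $\kappa>0$, and $f(0)=1$. Therefore
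$$\frac1{f(1-)}=\int_0^1\frac{\kappa z^B}{f(z)^2}\,dz>0,$$
so $A=\sum a_m$ is finite. Take $s=\lceil363(A+1)^2\rceil$. For $m\le s$ we have $b_m\le a_m$.

For $m>s$, follow the larger child through three splits. If the root is bad, at least two of the three smaller children are bad. Given the earlier splits, each smaller child has any specified size with probability at most $2/(m/4-1)\le11/m$. So if $\sum_{i<m}b_i\le A+1$, then
$$b_m\le3\,\big(11(A+1)/m\big)^2 .$$
These bounds sum to at most 1 over $m>s$. By induction they hold for all $m>s$. □

Choose $j$ such that $b_m\le\frac14$ for $m\ge2^j$, and put $i=\lceil\log_3(2\log_2n)\rceil$. Reveal the clade sizes in the first $2i$ levels below a vertex. Suppose that all $4^i$ descendants at the last level exist and have at least $2^j$ leaves. They are then independently bad with probability at most $\frac14$.

A bad vertex with four grandchildren has at least three bad ones. Going up two levels therefore replaces a bound $\beta$ by $4\beta^3$. So the original vertex is bad with probability at most $2^{-3^i}\le n^{-2}$. With probability $1-o(1)$, then, every vertex whose descendant leaves are all at least $2i+j$ edges below it is good.

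The Yule–Harding shape is that of a random binary search tree. By Devroye's theorem [6], the least number of edges between its root and a leaf is $(0.373\ldots+o(1))\log n$ in probability. Assume that this number is at least $\frac13\log n$ and that the preceding event holds. Now assign arbitrary lengths to the edges of the unrooted tree.

Let $v$ be a nonroot vertex maximizing the distance $\tau(v)$ to its nearest descendant leaf. Then $R\le2\tau(v)+5B$ and $\tau(v)\ge\frac13\log n-1$. Every leaf below $v$ is at least $\tau(v)/B\ge2i+j$ edges away, so $v$ is good.

Unfolding the definition of goodness gives a subdivided rooted binary tree below $v$. Its terminal vertices are roots of skew clades, its top is within $s$ edges of $v$, and each of its subdivided edges has at most $2s$ edges. Descend through it, moving at each branch vertex away from a nearest terminal below that vertex. Record a leaf in that terminal's clade.

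The descent ends at a skew clade, which supplies $x,y$ with $\ell\ge1$. The recorded leaves are viewpoints. The distance to the nearest terminal below increases by at most $2sB$ from one branch vertex to the next one above it. Exactly as in Theorem 5, the distances from $y$ to the viewpoints start at $O(1)$, increase by at most $O(1)$ at each step, and reach $2\tau(v)-O(1)\ge R-O(1)$. ∎

### 6.3. The Resulting Sequence Lengths

Theorems 4, 5, and 6 together give our main conclusion.

**Corollary 1.** *Fix $B$, $N\ge2$, and $\gamma>0$. There is $C$ such that, for $n\ge C$ and under every $B$-regular model, the Self-Calibrating Method recovers a $B$-tree from the number of sites in (13), with probability at least $1-n^{-2}$, in each of the following cases.*

*(a) No clade with at least $N$ leaves is $\gamma$-clocklike.*

*(b) The two edges of the cherry given by Theorem 5 differ in length by at least $\gamma$.*

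*(c) The topology belongs to a certain set that has probability $1-o(1)$ under both the uniform and the Yule–Harding distribution. The edge lengths are arbitrary in $[1,B]$.*

Case (b) covers every shape and every choice of internal edge lengths. For example, if the pendant lengths are independent with densities at most $A$, its hypothesis fails with probability at most $2A\gamma$.

If $H$ were known, (F1), (F2), and Hoeffding's inequality would give a sufficient length of order $\log n/H'(R)^2$. This is the form taken by the bound in [7, Theorem 9]. So (13) loses only the factor $R^2$. Table 1 gives the resulting orders of growth. Its first column uses $H'(R)\ge e^{-BR}$. Its second concerns the 2-state symmetric process with gamma distributed rates of fixed shape $\alpha$, for which $H'(R)=\Theta(R^{-\alpha-1})$. The method is not told which case holds.

**TABLE 1. Sufficient sequence lengths, for fixed $B$ and $K$**

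| Trees | Any $B$-regular model | Gamma rates of shape $\alpha$ |
|---|---|---|
| All large $B$-trees of bounded depth | $O(\log n)$ | $O(\log n)$ |
| Almost all uniform shapes, all lengths in $[1,B]$ | $(\log n)^{O(1)}$ | $O(\log n\,(\log\log n)^{2\alpha+4})$ |
| Almost all Yule–Harding shapes, all lengths in $[1,B]$ | $n^{O(1)}$ | $O((\log n)^{2\alpha+5})$ |
| All large $K$-gauged $B$-trees | $n^{O(1)}$ | $O((\log n)^{2\alpha+5})$ |

For Yule–Harding trees we have used only $R=O(\log n)$. The smaller depth stated in [7, Theorem 10(ii)] is incompatible with the theorem of Devroye quoted above, and we do not rely on it.

## 7. SUMMARY

For large trees with bounded edge lengths, the polylogarithmic guarantee of [7] for almost all trees survives when the substitution model is replaced by an unknown regular reversible process. One suitably placed departure from the molecular clock determines the distance correction over the whole range in which it is needed. A large tree on which the method fails must contain a nearly clocklike clade, and some trees built from such clades defeat every method. Theorem 1 uses the full breadth of our model class. In the narrower class treated in [12], clocklike clades cause no difficulty.

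Our constants come from a compactness argument, so we give no numerical bound on how large $n$ must be. The search over curves, although polynomial, is not intended as a practical procedure. Explicit constants, and a corresponding theory for processes that are not reversible, remain open.
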